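\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\vs}{\mathrm{VS}}
\newcommand{\crr}{r_{\cost}}
\newcommand{\sscr}{r^{[2]}_{\cost}}
\newcommand{\gsscr}{gr^{[2]}_{\cost}}
\newcommand{\Complete}{\mathrm{Complete}}

\title{Tight Bounds for Submodular Learning and Covering\\ with Response-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interactive submodular covering when the price of an action is determined by the response it receives. For learning objectives, the best known worst-case approximation factor is $\gamma(1+\ln N)$, due to Sabato, where $\gamma$ is the second-smallest cost ratio and $N$ is the normalized target value. We improve this factor in two ways. A new greedy rule achieves $\gamma\bigl(1+\frac{\ln N}{1+\ln\gamma}\bigr)$, and unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm, greedy or not, improves this expression by a factor of $1-\epsilon$. For every fixed $\gamma$, a polynomial-time algorithm with lookahead achieves $(1+\epsilon)\ln N+2\gamma+1$, so that the cost ratio disappears from the leading term. Unless $\mathrm{P}=\mathrm{NP}$, the leading coefficient cannot be less than $1$, and an additive term linear in $\gamma$ is necessary. Both algorithms also improve the known factor for general objectives.
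\end{abstract}

\noindent\textbf{Keywords:} interactive covering, submodular functions, response-dependent costs, hardness of approximation

\section{Introduction}

In an interactive learning and covering problem \cite{GB10}, an algorithm takes actions one at a time, and an unknown state of the world supplies a response to each of them. The algorithm may stop once the collected action-response pairs are valuable enough, as measured by a submodular objective, and it tries to get there cheaply. Pool-based active learning is a standard instance: an action asks for a label, and the objective counts the hypotheses that have been ruled out.

When every action has a fixed price, the worst-case version of the problem is well understood. Greedy selection has a logarithmic approximation factor \cite{GB10,GK11}, as it does without interaction \cite{Wolsey82}. If $Q$ is the target value and $\eta$ is the smallest amount by which it can be missed, the factor is $1+\ln(Q/\eta)$; see \cite{YT22} for a general form of this result. Often, however, the price is known only afterwards. A treatment that causes a side effect, for instance, costs more than one that does not.

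Sabato \cite{Sabato18} gave the general treatment of such response-dependent costs. She proved that the natural greedy algorithm has approximation factor $\gamma(1+\ln(Q/\eta))$ for learning objectives, where $\gamma$ is the largest ratio between a cost of an action and the second-smallest cost of that action. For general objectives she proved the factor $2\gamma(1+\ln(Q/\eta))$, with a larger ratio in the role of $\gamma$. She also showed that local greedy algorithms cannot avoid a linear dependence on $\gamma$, and asked whether an efficient non-greedy algorithm can have better guarantees.

We improve both bounds and answer this question. The answer depends on whether $\gamma$ is bounded. For learning objectives, our factors are
\[
\gamma\Bigl(1+\frac{\ln(Q/\eta)}{1+\ln\gamma}\Bigr)
\qquad\text{and}\qquad
(1+\epsilon)\ln(Q/\eta)+2\gamma+1 .
\]
The first is attained by a greedy algorithm with a new utility function. If $\gamma$ is unrestricted, it is optimal among all polynomial-time algorithms, including its leading constant, unless $\mathrm{FPT}=\mathrm{W}[1]$. The second is attained by a non-greedy algorithm that runs in polynomial time for every fixed $\gamma$ and $\epsilon$. Thus a bounded cost ratio has no effect on the leading term of the best achievable factor. Both results extend to general objectives. They are compatible with the lower bounds of \cite{Sabato18}, which never exceed $\gamma$ and so force only an additive term.

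Before \cite{Sabato18}, logarithmic guarantees for response-dependent costs were obtained for active learning with two responses \cite{SSS13,SLC15}. Later work on worst-case covering and decision trees, such as \cite{YT22,Szyfelbein26}, assumes fixed prices, and we know of no previous improvement of the bounds in \cite{Sabato18}. Our proofs use several existing ideas. From \cite{Sabato18} we take the removal of uninformative actions from an optimal algorithm, and the device of running that algorithm on responses that may be inconsistent. Weighing logarithmic progress against cost is familiar from coding with unequal symbol costs \cite{Shannon48}. Exhaustive search over a few choices followed by greedy completion is a standard technique in non-interactive problems \cite{KMN99,Sviridenko04}, and phases that shrink the instance by a constant factor are common in decision tree algorithms \cite{CLS14,Szyfelbein26}.

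Section~\ref{sec:setting} fixes the notation, and shows that the earlier bound cannot be improved without changing the algorithm. Section~\ref{sec:algs} describes our two algorithms. Their guarantees and the corresponding lower bounds are proved in Section~\ref{sec:tight}. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Definitions and Preliminaries}\label{sec:setting}

We use the model of \cite{Sabato18}. Let $[n]=\{1,\ldots,n\}$. There is a finite set of actions $\cX$, a finite set of responses $\cY$ with $|\cY|\ge2$, and a class of hypotheses $\cH\subseteq\cY^\cX$. An algorithm that selects $x$ observes $h^*(x)$, for an unknown $h^*\in\cH$, and pays $\cost(x,h^*(x))\ge0$. Algorithms are deterministic and, without loss of generality, never repeat an action.

For $S\subseteq\cX\times\cY$, let $\cost(S)$ be the total cost of its pairs, and write $S+z$ for $S\cup\{z\}$. The version space of $S$ and the set of possible responses to $x$ are
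\[
\vs(S):=\{h\in\cH \mid h(x)=y\text{ for all }(x,y)\in S\},\qquad
\cY(x,S):=\{h(x)\mid h\in\vs(S)\}.
\]
The set $S$ is \emph{consistent} if $\vs(S)\neq\emptyset$. An action is \emph{new} for $S$ if it occurs in no pair of $S$.

Given an objective $f:2^{\cX\times\cY}\to\mathbb{R}_+$ and a target $Q>0$, an algorithm $\cA$ must collect a set $S$ with $f(S)\ge Q$. Its cost, $\cost(\cA)$, is the largest amount that it pays over all $h^*\in\cH$, and $\OPT$ is the least cost of any such algorithm.

\begin{assumption}\label{as:main}
The function $f$ is monotone and submodular, $f(\emptyset)=0$, and $0<\OPT<\infty$. The number $\eta>0$ is such that $f(S)>Q-\eta$ implies $f(S)\ge Q$. Finally, $f$ is \emph{consistency-aware}: $f(S)\ge Q$ for every inconsistent $S$.
\end{assumption}

We call $f$ a \emph{learning objective} if it is a non-increasing function of the version space, that is, if $\vs(S)\subseteq\vs(S')$ implies $f(S)\ge f(S')$. A learning objective with finite $\OPT$ is automatically consistency-aware. The basic example is \emph{version-space reduction}, $f(S)=|\cH|-|\vs(S)|$, with $Q=|\cH|-1$ and $\eta=1$.

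Let $\phi(x)$ be the second-smallest element of the multiset $\{\cost(x,y)\mid y\in\cY\}$, and let $\phi_{\min}=\min_x\phi(x)$. The ratios $\sscr$, $\gsscr$ and $\crr$ of \cite{Sabato18} are the least numbers, not smaller than $1$, such that for all $x,y,y'$,
\[
\cost(x,y)\le\sscr\,\phi(x),\qquad
\cost(x,y)\le\gsscr\,\phi_{\min},\qquad
\cost(x,y)\le\crr\,\cost(x,y').
\]
A ratio is infinite if there is no such number. We treat the two kinds of objectives together by setting
\[
\gamma:=\begin{cases}\sscr&\text{for learning objectives,}\\
\min(\gsscr,\crr)&\text{for general objectives,}\end{cases}
\]
and we assume that $\gamma$ is finite.

It is convenient to work with the \emph{residual} $R(S):=\max\{Q-f(S),0\}$. It is non-increasing, takes values in $\{0\}\cup[\eta,Q]$, and vanishes on inconsistent sets. Since $\min(f,Q)$ is monotone and submodular, all sets $S,P$ satisfy
\begin{equation}\label{eq:sub}
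R(S)-R(S\cup P)\le\sum_{z\in P}\bigl(R(S)-R(S+z)\bigr).
\end{equation}

Our algorithms use only the costs, the numbers $Q$ and $\eta$, and evaluations of $f(S)$ and $\cY(x,S)$. Our lower bounds hold even when $\cH$ is listed explicitly in the input. They rely on two results about Set Cover, in which one is given a family of subsets of $[n]$ and seeks a small subfamily whose union is $[n]$.

\begin{theorem}[Dinur and Steurer \cite{DS14}]\label{thm:DS}
For every $\epsilon>0$, it is NP-hard to approximate Set Cover within a factor of $(1-\epsilon)\ln n$.
\end{theorem}

\begin{theorem}[Karthik C.~S., Laekhanukit and Manurangsi \cite{KLM19}]\label{thm:KLM}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $F,T$ be computable functions. No algorithm, given a Set Cover instance $I$ and an integer $k$, runs in time $T(k)\,\mathrm{poly}(|I|)$ and finds a cover of size at most $F(k)$ whenever there is one of size at most $k$.
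\end{theorem}

The second result is stated in \cite{KLM19} for Dominating Set, which is the special case where the sets are the closed neighborhoods of a graph.

\subsection{An example}\label{sec:example}

The algorithm of \cite{Sabato18} selects an action that maximizes
\[
u^f(x,S):=\min_{y\in\cY(x,S)}\frac{R(S)-R(S+(x,y))}{\cost(x,y)}.
\]
The following instance shows that this rule can indeed lose a factor of about $\gamma\ln(Q/\eta)$.

Fix $r\ge1$, $\epsilon\in(0,1)$ and $n\geq 2$, and consider version-space reduction on $\cH=\{h_0,\ldots,h_n\}$, so that $Q/\eta=n$. Action $a_i$ tests whether $h^*=h_i$. Whatever the response, $a_0$ costs $\epsilon$ and $a_i$ costs $r/(i+1)$ for $i\ge1$. One more action, $b$, returns the index of $h^*$. It costs $r$ if the index is $0$, and $1$ otherwise. Then $\gamma=r$, and $\OPT\le1+\epsilon$, since one can select $a_0$ and then, if necessary, $b$.

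Let $h^*=h_0$, and suppose that the version space is $\{h_0,\ldots,h_i\}$ with $i\ge 1$. The utility of $a_j$ is $(j+1)/r$ for $1\le j\le i$, and $0$ for $j>i$. The utilities of $a_0$ and $b$ are $1/\epsilon$ and $i/r$. Hence the rule selects $a_n,a_{n-1},\ldots$ for as long as $i+1>r/\epsilon$, and pays $r\ln n-O_{r,\epsilon}(1)$. It passes over $b$ because it values the removal of the entire residual at only twice the removal of half of it.

\section{Two algorithms for response-dependent costs}\label{sec:algs}

In both algorithms, a quotient whose denominator is a zero cost is read as $+\infty$.

\paragraph{The logarithmic greedy algorithm.}
The first algorithm measures progress on a logarithmic scale. Let $W(\gamma)$ be the positive solution of $We^W=\gamma$. Set $\lambda:=1+\ln\gamma$ for learning objectives, and $\lambda:=W(\gamma)$ for general objectives. Define
\[
\Phi(S):=\begin{cases}1+\dfrac1\lambda\ln\dfrac{R(S)}{\eta}&R(S)>0,\\[1ex]0&R(S)=0,\end{cases}
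\qquad
u^{\log}(x,S):=\min_{y\in\cY(x,S)}\frac{\Phi(S)-\Phi(S+(x,y))}{\cost(x,y)}.
\]
For $\alpha\ge1$, an \emph{$\alpha$-approximate greedy algorithm} for $u^{\log}$ stops when $R(S)=0$. Until then, it selects a new action whose utility is at least $1/\alpha$ times the largest utility of a new action. A step needs the same evaluations of $f$ as a step with $u^f$.

\paragraph{The lookahead algorithm.}
The second algorithm, $\cA_K$, has an integer parameter $K\ge3$ and works in phases until the residual is zero. A phase that starts from the set $S$ uses the threshold
\[
\tau:=\max\{R(S)/K,\ \eta\}.
\]
Within this phase, a set $U$ is \emph{open} if $R(U)\ge\tau$, and \emph{closed} otherwise. Open sets are consistent. The phase ends as soon as the collected set is closed. We say that a response $y\in\cY$ to $x$ \emph{survives} at $U$ if $U+(x,y)$ is open.

For an open set $U$ and a number $M$, the procedure $\Complete(U,M)$ repeats the following steps while $U$ is open.
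\begin{enumerate}
\item Call a new action $x$ a \emph{candidate} if at most one of its responses survives at $U$, and $\cost(x,y)\le M$ for all $y\in\cY(x,U)$. If there is no candidate, fail.
\item If some candidate has no surviving response, select it. Otherwise select a candidate $x$ that maximizes $\bigl(R(U)-R(U+(x,y_x))\bigr)/\cost(x,y_x)$, where $y_x$ is its surviving response. Break ties by a fixed order.
\item Add the observed pair to $U$.
\end{enumerate}
Let $G(U,M)$ be the worst-case cost of this procedure over $h^*\in\vs(U)$, or $\infty$ if it can fail. In each step at most one response lets the procedure continue. Hence $G(U,M)$ can be computed in polynomial time, by following a single path of length at most $|\cX|$.

A \emph{plan} for the phase adaptively selects at most $K$ arbitrary new actions. If the resulting set $U$ is still open, it then runs $\Complete(U,M)$ for some value $M$ of the cost function. In each phase, $\cA_K$ executes a plan of least worst-case cost. This cost is $J_K(S)$, where $J_j(U)=0$ for closed $U$, and for open $U$,
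\begin{align*}
J_0(U)&=\min_M G(U,M),\\
J_j(U)&=\min\Bigl\{J_0(U),\ \min_{x\text{ new}}\ \max_{y\in\cY(x,U)}\bigl[\cost(x,y)+J_{j-1}(U+(x,y))\bigr]\Bigr\}.
\end{align*}
There are at most $|\cX|$ phases, so $\cA_K$ uses $(|\cX||\cY|)^{K+O(1)}$ operations and evaluations in total. It does not need to know $\OPT$.

\section{Tight approximation bounds for the two algorithms}\label{sec:tight}

Section~\ref{sec:greedyupper} bounds the cost of the greedy algorithm, and Section~\ref{sec:unbounded} gives a matching lower bound for unbounded $\gamma$. Section~\ref{sec:lookupper} bounds the cost of the lookahead algorithm, and Section~\ref{sec:bounded} gives lower bounds for fixed $\gamma$.

Both upper bounds compare our algorithm with a reference algorithm $\cT$ that starts from the current set $S$. A \emph{history} of $\cT$ is the set $P$ of pairs that it collects in some initial part of its run, for some $h^*\in\vs(S)$. If $\cT$ selects $x$ after the history $P$, and $(S\cup P)+(x,y)$ is consistent, then $P+(x,y)$ is again a history. The next lemma restates observations from \cite{Sabato18} in the form that we need.

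\begin{lemma}\label{lem:ref}
Let Assumption~\ref{as:main} hold, and let $S$ be consistent. There is an algorithm $\cT$ that starts from $S$, selects only new actions, and has the following properties for every history $P$.
\begin{enumerate}
\item[(i)] $\cost(P)\le\OPT$, and if $\cT$ stops after $P$ then $R(S\cup P)=0$.
\item[(ii)] If $\cT$ selects $x$ after $P$, then $\cost(x,y)\le\gamma\,\OPT$ for all $y\in\cY(x,S)$.
\item[(iii)] For learning objectives, the bound in (ii) improves to $\gamma(\OPT-\cost(P))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cT$ simulate an optimal algorithm from its beginning. When the optimal algorithm asks for an action that occurs in $S$, $\cT$ supplies the known response without selecting the action. For a learning objective, $\cT$ does the same for every action $x$ with $|\cY(x,S\cup P)|=1$, where $P$ is the current history.

Fix $h^*\in\vs(S)$, and let $S^*$ be the set that the optimal algorithm collects for $h^*$. Every history $P$ for $h^*$ is a subset of $S^*$, so $\cost(P)\le\OPT$. At termination we have $S\cup P\supseteq S^*$ in the general case, and $\vs(S\cup P)\subseteq\vs(S^*)$ in the learning case. Either way $f(S\cup P)\ge f(S^*)\geq Q$. This proves (i).

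Suppose that $\cT$ selects $x$ after $P$. By (i),
\begin{equation}\label{eq:possible}
\cost(x,y')\le\OPT-\cost(P)\qquad\text{for all }y'\in\cY(x,S\cup P).
\end{equation}
For a learning objective there are at least two such responses $y'$. Hence $\phi(x)\le\OPT-\cost(P)$, which gives (iii) and (ii).

For a general objective there is at least one such $y'$, so $\cost(x,y)\le\crr\OPT$ for all $y$. It remains to prove the bound $\gsscr\OPT$. This is immediate if $\phi_{\min}\le\OPT$. Otherwise, \eqref{eq:possible} shows that every action of $\cT$ has just one possible response at the time it is selected. The version space then never changes, so $\cY(x,S)=\cY(x,S\cup P)$, and \eqref{eq:possible} gives $\cost(x,y)\le\OPT$ for $y\in\cY(x,S)$.
\end{proof}

\subsection{An approximation upper bound for the logarithmic greedy algorithm}\label{sec:greedyupper}

\begin{theorem}\label{thm:greedy}
Let Assumption~\ref{as:main} hold, and let $\cA$ be an $\alpha$-approximate greedy algorithm for $u^{\log}$. For learning objectives,
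\[
\cost(\cA)\le\alpha\gamma\Bigl(1+\frac{\ln(Q/\eta)}{1+\ln\gamma}\Bigr)\OPT.
\]
For general objectives, the same bound holds with $W(\gamma)$ in place of $1+\ln\gamma$.
\end{theorem}

For learning objectives, this replaces the natural logarithm in the bound $\alpha\gamma(1+\ln(Q/\eta))$ of \cite{Sabato18} by the logarithm to base $e\gamma$. The new bound is strictly smaller whenever $\gamma>1$ and $Q>\eta$. If $\gamma\ge(Q/\eta)^\delta$ for a constant $\delta>0$, the factor is $O(\alpha\gamma)$, with no logarithm at all. For general objectives, $W(\gamma)\ge W(1)>1/2$, so the factor is always below the earlier $2\alpha\gamma(1+\ln(Q/\eta))$. Moreover $W(\gamma)=(1-o(1))\ln\gamma$ as $\gamma\to\infty$.

The theorem follows from a lower bound on the best available utility. The idea is that if the first actions of $\cT$ make little progress, then a response that contradicts them must by itself remove almost all of the residual. On the logarithmic scale, this progress pays for the response even if it is expensive.

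\begin{lemma}\label{lem:onestep}
Let Assumption~\ref{as:main} hold. If $R(S)>0$, then some new action $x$ has $u^{\log}(x,S)\ge1/(\gamma\,\OPT)$.
\end{lemma}

\begin{proof}
Suppose not. Then every new action $x$ has a response $y(x)\in\cY(x,S)$ with
\begin{equation}\label{eq:bad}
\Phi(S)-\Phi(S+(x,y(x)))<\frac{\cost(x,y(x))}{\gamma\,\OPT}.
\end{equation}
Run the algorithm $\cT$ of Lemma~\ref{lem:ref}, answering each action $x$ with $y(x)$, until it stops or the collected pairs together with $S$ become inconsistent. Let $z_1,\ldots,z_t$ be these pairs. In both cases $R(S\cup\{z_1,\ldots,z_t\})=0$, and in particular $t\ge1$.

Put $c_i:=\cost(z_i)/\OPT$ and $p:=\sum_{i<t}c_i$. Since $\{z_1,\ldots,z_{t-1}\}$ is a history, Lemma~\ref{lem:ref} gives $p\le1$, and $c_i\le\gamma$ for all $i\le t$. By \eqref{eq:bad},
\[
\Phi(S)-\Phi(S+z_i)<c_i/\gamma\le1\le\Phi(S).
\]
Therefore $R(S+z_i)>0$, and the left-hand side equals $\frac1\lambda\ln\frac{R(S)}{R(S+z_i)}$. It follows that $R(S+z_i)/R(S)>e^{-\lambda c_i/\gamma}$. Now divide \eqref{eq:sub} by $R(S)$, and apply $1-e^{-a}\le a$ to every term except the last:
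\[
1\le\sum_{i=1}^t\Bigl(1-\frac{R(S+z_i)}{R(S)}\Bigr)
<\frac{\lambda p}{\gamma}+1-e^{-\lambda c_t/\gamma}.
\]
Rearranging,
\begin{equation}\label{eq:contra}
\gamma<\lambda p\,e^{\lambda c_t/\gamma}.
\end{equation}
For a general objective, the right-hand side is at most $\lambda e^\lambda=\gamma$. For a learning objective, Lemma~\ref{lem:ref}(iii) gives $c_t\le\gamma(1-p)$. Since $ae^{-a}\le1/e$ for all $a$, the right-hand side is then at most
\[
\lambda p\,e^{-\lambda p}\,e^{\lambda}\le e^{\lambda-1}=\gamma .
\]
In both cases this contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
By Lemma~\ref{lem:onestep}, a new action exists as long as $R(S)>0$, so $\cA$ reaches the target within $|\cX|$ steps. By the same lemma, if $\cA$ has collected $S$ and next observes the pair $z$, then
\[
\cost(z)\le\alpha\gamma\,\OPT\cdot\bigl(\Phi(S)-\Phi(S+z)\bigr).
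\]
This also holds when $\cost(z)=0$, because $\Phi$ is non-increasing. Summing over the run gives $\cost(\cA)\le\alpha\gamma\,\OPT\cdot\Phi(\emptyset)$, and $\Phi(\emptyset)=1+\ln(Q/\eta)/\lambda$.
\end{proof}

\subsection{A lower bound for unbounded cost ratios}\label{sec:unbounded}

The next theorem shows that the factor in Theorem~\ref{thm:greedy} is optimal. It places no restriction on how the algorithm chooses its actions, other than its running time.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and fix $\epsilon\in(0,1)$ and an integer $r_0\geq 1$. No polynomial-time algorithm $\cA$ satisfies
\[
\cost(\cA)\le(1-\epsilon)\,r\Bigl(1+\frac{\ln(Q/\eta)}{1+\ln r}\Bigr)\OPT
\]
for all $r\ge r_0$ and all learning objectives that obey Assumption~\ref{as:main} and have $\sscr=\min(\gsscr,\crr)=r$. This remains true if the running time may be multiplied by an arbitrary computable function of $r$ and $Q/\eta$.
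\end{theorem}

The two definitions of $\gamma$ agree on these instances. Since $r_0$ is arbitrary and $W(r)/(1+\ln r)\to1$, the bound of Theorem~\ref{thm:greedy} for general objectives cannot be improved by a factor of $1-\epsilon$ either.

The instances have $L$ levels. Each level contains an action that reaches the target if its response is cheap, and solving a Set Cover instance is the only way to rule out its expensive responses. The objective is chosen so that an expensive response divides the residual by only $r^{1+o(1)}$.

Let $\cD$ be a family of subsets of $[n]$ whose union is $[n]$. Let $L,C\ge1$ be integers and let $r\ge1$. Define
\[
\cX:=\{a_{\ell,D}\mid\ell\in[L],\,D\in\cD\}\cup\{b_\ell\mid\ell\in[L]\},\qquad
\cY:=\{0,1,\ldots,n,\star\}.
\]
For each $\sigma\in\{0,\ldots,n\}^L$, the class $\cH$ contains the hypothesis $h_\sigma$ given by
\[
h_\sigma(b_\ell):=\sigma_\ell,\qquad
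h_\sigma(a_{\ell,D}):=\begin{cases}\sigma_\ell&\sigma_\ell\in D,\\0&\text{otherwise.}\end{cases}
\]
For each $\sigma$ and each $x\in\cX$, it also contains the hypothesis $h_{\sigma,x}$, which responds $\star$ to $x$ and agrees with $h_\sigma$ elsewhere. Every response to $a_{\ell,D}$ costs $1$. The responses $0$ and $\star$ to $b_\ell$ cost $C$, and its other responses cost $rC$. Thus $\sscr=\crr=r\le\gsscr$.

A pair $(a_{\ell,D},0)$ is called \emph{blank}. For $i\in[n]$, the pair $(b_\ell,i)$ and the pairs $(a_{\ell,D},i)$ with $i\in D$ are said to \emph{reveal} $i$ at level $\ell$. A set is \emph{live} if it is consistent and all of its pairs are blank or revealing. Two pairs \emph{conflict} if one reveals some $i$ at a level $\ell$, and the other either reveals $i'\ne i$ at level $\ell$ or is a blank pair $(a_{\ell,D},0)$ with $i\in D$.

A set of blank and revealing pairs is live if and only if no two of its pairs conflict. Indeed, conflicting pairs are inconsistent. If there is no conflict, the set agrees with $h_\sigma$, where $\sigma_\ell$ is the element revealed at level $\ell$, or $0$ if there is none.

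\begin{lemma}\label{lem:marker}
Every monotone $f:2^{\cX\times\cY}\to[0,1]$ that equals $1$ on all sets that are not live is a learning objective for $\cH$.
\end{lemma}

\begin{proof}
Let $\vs(S)\subseteq\vs(S')$. If $S$ is not live, then $f(S)=1\ge f(S')$. Otherwise $S$ agrees with some $h_\sigma$, and hence so does $S'$. If $x$ is new for $S$, then $h_{\sigma,x}\in\vs(S)\subseteq\vs(S')$. As $h_\sigma$ and $h_{\sigma,x}$ differ on $x$, this action is also new for $S'$. Therefore $S'\subseteq S$, and $f(S)\ge f(S')$.
\end{proof}

We now define the objective. Let $d\ge2$ be an integer, let $\beta:=1-1/d$, and let $s$ be the least integer with $\beta^s\le1/d$. By Bernoulli's inequality and the minimality of $s$,
\begin{equation}\label{eq:s}
s\ge d-1,\qquad \beta^s\ge\frac1{2d},\qquad \beta+\beta^s\le1 .
\end{equation}
Let $\omega(S)$ be the number of blank pairs in $S$, plus $s$ times the number of levels at which $S$ reveals an element. Set
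\[
f(S):=\begin{cases}1-\beta^{\omega(S)}&S\text{ is live,}\\1&\text{otherwise,}\end{cases}
\qquad Q:=1-\beta^{sL},\qquad\eta:=\beta^{sL-1}/d .
\]

\begin{lemma}\label{lem:valid}
This $f$ is a learning objective that satisfies Assumption~\ref{as:main}, and $Q/\eta\le(2d)^{L+1}$. If $\cD$ has a cover of size at most $k$, then $\OPT\le kL+C$.
\end{lemma}

\begin{proof}
Subsets of live sets are live and $\omega$ is monotone, so $f$ is monotone. Clearly $f(\emptyset)=0$ and $f$ is consistency-aware. By Lemma~\ref{lem:marker}, it is a learning objective. If $f(S)<Q$, then $S$ is live and $\omega(S)\le sL-1$, so $Q-f(S)\ge\beta^{sL-1}-\beta^{sL}=\eta$. By \eqref{eq:s}, $Q/\eta\le d\beta^{-sL}\le(2d)^{L+1}$.

For submodularity, put $g:=1-f$. It suffices to show that for distinct $z,z'\notin S$,
\begin{equation}\label{eq:square}
g(S+z)+g(S+z')\le g(S)+g(S+z+z').
\end{equation}
If $S+z$ or $S+z'$ is not live, one term on the left is zero, and \eqref{eq:square} follows from monotonicity. Assume that both are live, and let $j:=\omega(S+z)-\omega(S)$ and $j':=\omega(S+z')-\omega(S)$.

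Suppose first that $S+z+z'$ is live. The function $\omega$ is the sum of a modular function and a coverage function, so $\omega(S+z+z')\le\omega(S)+j+j'$. Then \eqref{eq:square} follows from $\beta^j+\beta^{j'}\le1+\beta^{j+j'}$.

Suppose next that $S+z+z'$ is not live. Then $z$ and $z'$ conflict at some level $\ell$. The set $S$ reveals nothing at this level: if it revealed $i$, both $z$ and $z'$ would agree with $\sigma_\ell=i$, and could not conflict. At least one of the two pairs is revealing, so one of $j,j'$ equals $s$, and the other is at least $1$. Hence the left-hand side of \eqref{eq:square} is at most $(\beta^s+\beta)g(S)\le g(S)$.

Finally, given a cover of size at most $k$, consider the following algorithm, which stops as soon as $f\ge Q$. For $\ell=1,\ldots,L$, it selects $a_{\ell,D}$ for every $D$ in the cover. A response $\star$ reaches the target. If all responses at level $\ell$ are $0$, then $\sigma_\ell=0$, and the algorithm selects $b_\ell$. The response is $0$ or $\star$, costs $C$, and reaches the target. If neither event happens at any level, then an element has been revealed at every level, so $\omega\ge sL$ and again $f\ge Q$. Thus $\OPT\le kL+C$. Since some cover exists and all costs are positive, $0<\OPT<\infty$.
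\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such an algorithm $\cA$ exists, and fix the constant $L:=\lceil4/\epsilon\rceil$. Given a Set Cover instance $\cD$ and an integer $k$, construct the instance above with
\[
C:=kL^2,\qquad r:=\max\{r_0,(4kL^3)^{L+1}\},\qquad d:=rLC+1 .
\]
Since $2d\le4rkL^3$, Lemma~\ref{lem:valid} gives $Q/\eta\le r^{L+2}$. The approximation factor of $\cA$ on this instance is therefore at most $(1-\epsilon)r(L+3)\le r(L-1)$. Assume that $\cD$ has a cover of size at most $k$. Then $\OPT\le(1+1/L)C$, and so
\begin{equation}\label{eq:budget}
\cost(\cA)\le r(L-1)(1+1/L)C<rLC .
\end{equation}

We simulate $\cA$ and choose the responses as follows. Initially all levels are \emph{unset}. An action $a_{\ell,D}$ at an unset level receives the response $0$. When $\cA$ selects $b_\ell$, consider the sets $D$ for which $a_{\ell,D}$ has been selected. If they cover $[n]$, output them and end the simulation. Otherwise, \emph{set} the level by letting $\sigma_\ell$ be an uncovered element, and answer $b_\ell$ and all later actions at this level according to $\sigma_\ell$.

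At every moment, the collected set $S$ agrees with $h_\sigma$, where $\sigma_\ell=0$ at unset levels, and $S$ is live. In particular \eqref{eq:budget} gives $\cost(S)<rLC$. Setting a level costs $rC$, so at most $L-1$ levels are set, and only these levels have revealing pairs. Blank pairs cost $1$ each, so there are fewer than $rLC=d-1\le s$ of them. Therefore $\omega(S)<sL$, which means that $f(S)<Q$ and $\cA$ cannot stop. The simulation must thus end by outputting a cover. Its size is less than $rLC$, which is a computable function of $k$.

Since $L$ is constant, $|\cX|$, $|\cY|$ and $|\cH|=(n+1)^L(|\cX|+1)$ are polynomial in $n+|\cD|$. The numbers $C,r,d,s,Q,\eta$ are computable from $k$. Hence the construction, the evaluations of $f$ and the simulation take time $T(k)\,\mathrm{poly}(n+|\cD|)$ for a computable $T$. This holds also if the running time of $\cA$ has an extra factor depending on $r$ and $Q/\eta$. We have reached a contradiction to Theorem~\ref{thm:KLM}.
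\end{proof}

\subsection{An approximation upper bound for the lookahead algorithm}\label{sec:lookupper}

In the proof above, the cost ratio grows with $k$. We now show that this is unavoidable, because much better guarantees are possible when the ratio is bounded.

\begin{theorem}\label{thm:look}
Let Assumption~\ref{as:main} hold. For both learning objectives and general objectives, and for every integer $K\ge3$,
\[
\cost(\cA_K)\le\Bigl(\Bigl(1+\frac{2\gamma}{\ln K}\Bigr)\ln(Q/\eta)+2\gamma+1\Bigr)\OPT .
\]
In particular, for every fixed $\gamma$ and $\epsilon\in(0,1]$, the choice $K=\lceil e^{2\gamma/\epsilon}\rceil$ gives a polynomial-time algorithm with approximation factor $(1+\epsilon)\ln(Q/\eta)+2\gamma+1$.
\end{theorem}

As $Q/\eta$ grows, this improves the bounds of \cite{Sabato18} by a factor arbitrarily close to $\gamma$ for learning objectives, and to $2\gamma$ for general objectives. The exponent of the running time depends on $\gamma$. By Theorem~\ref{thm:hard}, it must do so unless $\mathrm{FPT}=\mathrm{W}[1]$.

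The proof exhibits a plan that loses the factor $\gamma$ on only two actions in each phase, however large $K$ is. The plan follows $\cT$, but postpones actions with a single surviving response and pretends that this response was received. Few actions cannot be postponed, since each of them makes substantial progress. The postponed pairs then form a solution to an ordinary submodular cover problem, to which the classical greedy analysis \cite{Wolsey82} applies. We begin with this last step.

\begin{lemma}\label{lem:complete}
Let $U$ be open, and let $V$ be a set of pairs with $R(U\cup V)=0$. Suppose that for every $(x,y)\in V$, no response to $x$ other than $y$ survives at $U$, and every response in $\cY(x,U)$ costs at most $M$. Then
\[
G(U,M)\le\cost(V)\ln\frac{R(U)}{\tau}+M .
\]
\end{lemma}

\begin{proof}
Let $U'\supseteq U$ be an open set reached by $\Complete(U,M)$. If $(x,y)\in V$ and $(x,y')\in U'$, then $U+(x,y')$ is open, being a subset of $U'$, and so $y'=y$. Hence the actions in $V\setminus U'$ are new for $U'$. They are candidates, since enlarging $U$ creates neither surviving responses nor possible responses. Also $V\setminus U'\ne\emptyset$, because $R(U')>0=R(U'\cup V)$. Thus the procedure does not fail.

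Suppose that the step taken at $U'$ is not the last, and let $z^*$ be the observed pair. Then every candidate has a surviving response, which for $(x,y)\in V\setminus U'$ must be $y$. The pair $z^*$ has the largest ratio of residual decrease to cost among these candidate pairs. By \eqref{eq:sub}, the decreases of the pairs in $V\setminus U'$ sum to at least $R(U')$, while their costs sum to at most $\cost(V)$. Therefore
\[
\cost(z^*)\le\cost(V)\,\frac{R(U')-R(U'+z^*)}{R(U')}
\le\cost(V)\ln\frac{R(U')}{R(U'+z^*)},
\]
where the first inequality is trivial if $\cost(z^*)=0$. Before the last step the residual is at least $\tau$, so these bounds sum to at most $\cost(V)\ln(R(U)/\tau)$. The last step costs at most $M$.
\end{proof}

\begin{lemma}\label{lem:phase}
A phase that starts from $S$ has a plan whose worst-case cost is at most
\[
\Bigl(\max\Bigl\{1,\ln\frac{R(S)}{\tau}\Bigr\}+2\gamma\Bigr)\OPT .
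\]
\end{lemma}

\begin{proof}
Let $\cT$ be as in Lemma~\ref{lem:ref}, and let $M$ be the largest value of the cost function that does not exceed $\gamma\,\OPT$. The plan maintains the set $U$ of observed pairs, initially $S$, and a set $V$ of postponed pairs, initially empty. It presents the pairs of $P:=(U\setminus S)\cup V$ to $\cT$ as if all of them had been observed. While $U$ is open and $R(U\cup V)>0$, it takes the next action $x$ of $\cT$ and does the following.
\begin{enumerate}
\item[(a)] If exactly one response $y$ to $x$ survives at $U$, and $(U\cup V)+(x,y)$ is consistent, it adds $(x,y)$ to $V$ without selecting $x$.
\item[(b)] Otherwise, it selects $x$ and adds the observed pair to $U$.
\end{enumerate}
If $U$ is open when the loop ends, the plan runs $\Complete(U,M)$.

The loop is well defined. At the start of each iteration, $S\cup P=U\cup V$ has positive residual and is therefore consistent. By induction $P$ is a history, and by Lemma~\ref{lem:ref}(i), $\cT$ does not stop after $P$.

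We first show that the loop selects at most $K$ actions. Consider an action $x$ selected in (b). If it has no surviving response, then $U$ becomes closed. If it has exactly one, then either $U$ becomes closed, or this response is observed and $U\cup V$ becomes inconsistent. In all these cases the loop ends. Hence every selected action, except possibly the last, has at least two surviving responses. Let $y$ be the observed response to such an action, and let $y'\ne y$ be a surviving one. The pairs $(x,y)$ and $(x,y')$ are jointly inconsistent, so \eqref{eq:sub} gives
\[
R(U)-R(U+(x,y))\ge R(U+(x,y'))\ge\tau .
\]
Just before the $j$-th selected action, we thus have $\tau\le R(U)\le R(S)-(j-1)\tau$. Since $R(S)\le K\tau$, it follows that $j\le K$.

Next we bound the cost. Consider the sets at the end of the loop, and let $v:=\cost(V)$. If $S\cup P$ is consistent, then $P$ is a history. If not, its last pair was added in (b), and the other pairs form a history. That last pair has a response in $\cY(x,S)$, so it costs at most $\gamma\,\OPT$ by Lemma~\ref{lem:ref}(ii). In both cases the history contains $V$ and costs at most $\OPT$. Hence $v\le\OPT$, and the loop pays at most
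\[
\OPT-v+\gamma\,\OPT .
\]

If $U$ is still open, then $R(U\cup V)=0$. For $(x,y)\in V$, no response other than $y$ survived when the pair was postponed, so none survives now. By Lemma~\ref{lem:ref}(ii), all responses in $\cY(x,U)\subseteq\cY(x,S)$ cost at most $M$. By Lemma~\ref{lem:complete}, the completion costs at most $v\ln(R(S)/\tau)+\gamma\,\OPT$. Altogether, the plan pays at most
\[
(\OPT-v)+v\ln\frac{R(S)}{\tau}+2\gamma\,\OPT,
\]
and the claim follows because $0\le v\le\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:look}]
Consider a run with $m$ phases. Let $R_j$ and $\tau_j$ be the initial residual and the threshold of phase $j$. A phase with threshold $\eta$ ends with residual $0$. Hence for $j<m$ we have $\tau_j=R_j/K$, so that $\ln(R_j/\tau_j)=\ln K\ge1$ and $R_{j+1}<\tau_j=R_j/K$. Since $R_1=Q$ and $R_m\geq\tau_m\ge\eta$, it follows that
\[
m\le1+\frac{\ln(Q/\eta)}{\ln K}
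\qquad\text{and}\qquad
\sum_{j=1}^m\max\Bigl\{1,\ln\frac{R_j}{\tau_j}\Bigr\}\le1+\ln(Q/\eta).
\]
In each phase $\cA_K$ executes a plan of least worst-case cost, so it pays at most the bound of Lemma~\ref{lem:phase}. Summing over the phases, its total cost is at most $(1+\ln(Q/\eta)+2\gamma m)\OPT$. Substituting the bound on $m$ completes the proof.
\end{proof}

\subsection{A lower bound for bounded cost ratios}\label{sec:bounded}

Both terms in the factor $(1+\epsilon)\ln(Q/\eta)+2\gamma+1$ are needed. Part (a) below is the usual reduction from Set Cover, included for completeness. Part (b) shows that the coefficient of $\gamma$ is optimal within a factor of $2$.

\begin{theorem}\label{thm:fixed}
Assume $\mathrm{P}\ne\mathrm{NP}$, and fix $\epsilon\in(0,1)$, $c\ge0$ and a rational $r\ge1$. No polynomial-time algorithm has approximation factor
\begin{enumerate}
\item[(a)] $(1-\epsilon)\ln(Q/\eta)+c$ for version-space reduction with unit costs, or
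\item[(b)] $(1-\epsilon)r$ for learning objectives that obey Assumption~\ref{as:main} and have $Q/\eta=1$ and $\sscr=\min(\gsscr,\crr)=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cD$ be a Set Cover instance on $[n]$.

For (a), let $\cH=\{h_0,\ldots,h_n\}$ and $\cX=\cD$, with $h_i(D)=i$ if $i\in D$ and $h_i(D)=0$ otherwise. Then $Q/\eta=n$. Selecting the sets of a cover identifies $h^*$, and when $h^*=h_0$ every algorithm must select a cover. So $\OPT$ is the size of a smallest cover. For large $n$, running the assumed algorithm on $h_0$ approximates Set Cover within $(1-\epsilon/2)\ln n$, contrary to Theorem~\ref{thm:DS}.

For (b), let $k$ be the size of a smallest cover; the reduction tries all values of $k$. Take the actions, hypotheses and costs of Section~\ref{sec:unbounded}, with $L=1$ and $C=\lceil k/\epsilon\rceil$. Let $f(S)=1$ if $S$ contains a pair that is not blank, and $f(S)=0$ otherwise, and set $Q=\eta=1$. This function is monotone and submodular. Every set of blank pairs is live, so $f$ is consistency-aware, and it is a learning objective by Lemma~\ref{lem:marker}.

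Selecting the sets of a smallest cover, and then $b_1$ if all responses are $0$, shows that $\OPT\le k+C\le(1+\epsilon)C$. The assumed algorithm therefore always pays less than $rC$. Answer $0$ to each of its actions $a_{1,D}$. It cannot stop before it selects $b_1$. At that point the selected sets must cover $[n]$, since an uncovered element would be a possible response of cost $rC$. We obtain a cover of size less than $rC=O(k)$, again contrary to Theorem~\ref{thm:DS}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The product $\gamma\ln(Q/\eta)$ in the earlier guarantees for response-dependent costs is not inherent in the problem. When $\gamma$ is unrestricted, the best polynomial-time factor is $(1+o(1))\,\gamma(1+\log_\gamma(Q/\eta))$ as $\gamma\to\infty$, in the sense of Theorems~\ref{thm:greedy} and~\ref{thm:hard}, and a greedy rule attains it. When $\gamma$ is fixed, lookahead reduces its effect to an additive term.

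Some questions remain. Theorem~\ref{thm:hard} uses a specially constructed learning objective and a large response set, so version-space reduction, or problems with a constant number of responses, might admit better factors. The coefficient of $\gamma$ in the additive term of Theorem~\ref{thm:look} is determined only up to a factor of $2$. Finally, all our results concern worst-case cost, and we do not address the average-case question raised in \cite{Sabato18}.

\end{document}
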